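# On the Price of Hidden Data in Post-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This theoretical paper determines how much a test set can be damaged by trainers who hold data that the tester has not seen. A tester holds $n$ examples of $d$ bits each and scores $k$ adaptively chosen models. The trainer runs a public program, with unlimited time and storage, on $\kappa$ hidden bits. We prove that the best achievable error of the scores is, up to polylogarithmic factors,
$$\frac1{\sqrt n}+\min\Big\{\frac{\kappa^{1/4}}{n^{3/4}},\ \frac{d^{1/4}}{\sqrt n},\ \frac{\sqrt k}{n},\ 1\Big\}.$$
Thus $n$ hidden bits are harmless, and about $n^3$ are needed to ruin the test. The same law holds, with $\kappa=Nd$, when the hidden data are $N$ ordinary training examples. In polynomial dimension, one hidden example is as damaging as complete knowledge of the population.

## 1 INTRODUCTION

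The subject of this paper is Post-Selection, the choice of models by their scores on a test set. The goal is to find which resource of the trainer governs the reliability of those scores.

Weng (2022) observed that a trainer who possesses the test set, and has unbounded time and storage, can reach any test error by guessing. He asked for transparency and for limits on resources. The usual remedy gives the test set to an independent tester who releases only scores. Scores also leak information, and adaptive data analysis studies that leak (Dwork et al., 2015; Bassily et al., 2016). It has concentrated on two extremes.

**Extreme 1: the trainer knows the population.** In high dimension, about $n^2$ submissions defeat every tester (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Gribelyuk et al. (2026) achieve error $\tilde O(n^{-1/2}+\min\{\sqrt k/n,\ d^{1/4}/\sqrt n\})$. This nearly matches the known lower bounds, including those of Lyu and Talwar (2024).

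**Extreme 2: the trainer knows nothing about the population that the tester does not.** Elder (2016) proposed this model because a trainer who knows the population has nothing to learn. Its published lower bounds cover restricted testers (Elder, 2016) or computationally bounded ones (Nissim et al., 2023). See Feldman et al. (2026) for a recent account.

Real trainers are in between. They do not know the population, but they own training data that the tester has not seen. Elder left limited side information to future work. We settle this range up to polylogarithmic factors. The new term in the answer is $\kappa^{1/4}/n^{3/4}$.

In everyday terms, the tester is a pollster who keeps interviewing one panel of $n$ citizens. A client who shares passwords with the citizens can pose coded questions, work out who is on the panel, and then address only the others. This uses about $n$ passwords for each of $n^2$ questions. We show that no cheaper method works against a careful pollster. We also show that all the passwords can come from one citizen's address book.

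Section 2 lists four conditions of a test. Section 3 describes four kinds of trainer. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2 FOUR TESTING CONDITIONS

A *population* $P$ is a distribution on labeled examples in $\{0,1\}^d$. A submitted model is identified with its error indicator $q:\{0,1\}^d\to\{0,1\}$, so its true error is $Pq=\mathbb E_{x\sim P}\,q(x)$.

The tester holds a sample $S$ of $n\ge2$ independent examples from $P$. In round $j\le k$ it receives $q_j$ and returns a score $a_j\in\{0,1/n,\dots,1\}$. Its *error* is $\max_j|a_j-Pq_j|$. The tester may be randomized and is computationally unbounded.

The four conditions are (1) the size $n$ of the test set, (2) the number $k$ of submissions, (3) the length $d$ of an example, and (4) the amount $\kappa$ of hidden information.

Entropy $H$ and mutual information $I$ are in nats. The symbols $\tilde O$ and $\tilde\Theta$ suppress fixed powers of $\log(nkd)$.

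## 3 FOUR TRAINERS

Once its inputs and coins are fixed, a trainer is a mapping
$$A:(a_1,\dots,a_{j-1})\mapsto q_j ,$$
which we call a *strategy*. There are finitely many strategies. A *program* is any randomized rule for turning an input into a strategy. The tester knows the program but sees neither its input nor its coins. We distinguish four inputs:

1. The *transparent* trainer has no input.
2. The *omniscient* trainer receives $P$.
3. The trainer with *$\kappa$ hidden bits* receives a string in $\{0,1\}^\kappa$, which may depend arbitrarily on $P$.
4. The trainer with *$N$ hidden examples* receives $N$ fresh independent draws from $P$.

One quantity covers all four. A *scenario* is a joint law of $(P,A)$, with $S$ drawn from $P^n$ independently of $A$ given $P$. Its *hidden information* is $I(A;S)$.

For a fixed program, letting the law of $P$ and of any hidden string vary gives a convex set of scenarios. By data processing, the hidden information on the four sets is at most $0$, $nd$, $\kappa$ and $Nd$, respectively. It never exceeds $H(S)\le nd$.

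## 4 POST-SELECTIONS

**Definition 1 (Optimal error).** For a program with $\kappa$ hidden bits, take the infimum of all $\alpha$ such that some tester has error at most $\alpha$ with probability at least $0.95$, for every $P$ and every hidden string. Let $\alpha_{\rm bits}(n,k,d,\kappa)$ be the supremum of this value over programs. Define $\alpha_{\rm ex}(n,k,d,N)$ in the same way for $N$ hidden examples.

Our tester has two parts. A predictor proposes answers, and a checker vetoes wrong ones. The checker pays for each veto, so the task is to bound the vetoes by the hidden information. Sections 4.1 and 4.2 supply the tools, and Section 4.3 builds the tester. Section 4.4 gives the matching attack.

### 4.1 Information in a Reused Sample

Suppose a message $U$ depends only on the population. The pinning lemma says that, once $t$ examples are known, $U$ reveals at most $H(U)/m$ about a fresh example, on average over $t<m$ (Montanari, 2008; Raghavendra and Tan, 2012). We need a version in which $U$ also depends on those same examples. Its proof uses conditionally independent copies, a device familiar from Zhang and Yeung (1998).

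**Theorem 1 (Pinning a dependent message).** *Let $P$ be a random distribution on a set of size at most $e^D$. Given $P$, let $x,x_1,\dots,x_m$ be independent draws from $P$, where $m=r^3$ for an integer $r\ge1$. Put $W_t=(x_1,\dots,x_t)$. Let $U$ be finite-valued, with $x$ independent of $(W_m,U)$ given $P$. Then for every integer $L\ge1$,*
$$\frac1m\sum_{t=0}^{m-1}I(x;U\mid W_t)\le\frac{2L}{r}H(U)+\frac{D}{2^L}.$$

*Proof.* Write $h=H(U)$. An *$s$-hint* is a finite-valued tuple $V=(V_1,\dots,V_L)$, generated from $(P,W_s)$ and fresh randomness, in which each $V_{\ell-1}$ is a function of $V_\ell$. Let $V_0$ be constant. The cost of the hint is
$$\sum_{\ell=1}^L\Big[H(U\mid W_s,V_\ell)+\frac{H(V_\ell)}{r2^\ell}\Big].$$
Let $E(s)$ be the infimum of the cost. Constant hints show that $0\le E(s)\le Lh$.

Split $\{0,\dots,m-1\}$ into $r$ intervals of length $r^2$, and consider one of them, $[s,s')$. Fix $\xi>0$ and an $s$-hint $V$ of cost at most $E(s)+\xi$.

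*The hint says little about $x$.* For $t\ge s$, the triples $(x,W_t,V)$ and $(x_{t+1},W_t,V)$ have the same law. The chain rule gives $\sum_{t=s}^{s'-1} I(x;V_\ell\mid W_t)\le H(V_\ell)$. The cost bound gives $\sum_\ell2^{-\ell}H(V_\ell)\le r(Lh+\xi)$. Hence
$$\frac1{r^2}\sum_{t=s}^{s'-1}\sum_{\ell=1}^L2^{-\ell}I(x;V_\ell\mid W_t)\le\frac{Lh+\xi}{r}.\tag{1}$$

*Copies of $U$ are nearly independent given the hint.* Using fresh randomness, draw $U_1,\dots,U_{2^L}$ independently from the law of $U$ given $(P,W_{s'})$. Then $U,U_1,U_2,\dots$ are independent and identically distributed given $(P,W_{s'},V,x)$. Put
$$\Delta_\ell=H(U\mid W_s,V_\ell)-H(U\mid W_{s'},V_\ell,U_1,\dots,U_{2^\ell}).$$
The variables $V'_\ell=(V_\ell,U_1,\dots,U_{2^\ell})$ form an $s'$-hint, and $H(V'_\ell)\le H(V_\ell)+2^\ell h$. Its cost is at least $E(s')$, so
$$\sum_{\ell=1}^L\Delta_\ell\le E(s)-E(s')+\frac{Lh}r+\xi.\tag{2}$$

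*Doubling the copies.* Fix $t\in[s,s')$. For $0\le\ell\le L$ let
$$g_\ell=2^{-\ell}I(x;V_\ell,U_1,\dots,U_{2^\ell}\mid W_t).$$
Then $g_0=I(x;U\mid W_t)$ and $g_L\le D2^{-L}$.

For $\ell\ge1$, let $Q$ and $Q'$ be the two halves of $(U_1,\dots,U_{2^\ell})$. By the chain rule and exchangeability,
$$H(Q'\mid V_\ell,W_t)\le2^{\ell-1}H(U\mid V_\ell,W_s),$$
$$H(Q'\mid Q,V_\ell,W_t)\ge2^{\ell-1}H(U\mid V_\ell,W_{s'},U_1,\dots,U_{2^\ell}).$$
Thus $I(Q;Q'\mid V_\ell,W_t)\le2^{\ell-1}\Delta_\ell$.

Apply the general inequality $I(x;Q,Q')\ge I(x;Q)+I(x;Q')-I(Q;Q')$ conditionally on $(V_\ell,W_t)$. It gives
$$\begin{aligned}2^\ell g_\ell&\ge I(x;V_\ell\mid W_t)+2I(x;Q\mid V_\ell,W_t)-2^{\ell-1}\Delta_\ell\\&=2I(x;V_\ell,Q\mid W_t)-I(x;V_\ell\mid W_t)-2^{\ell-1}\Delta_\ell.\end{aligned}$$
Since $V_\ell$ determines $V_{\ell-1}$,
$$g_\ell\ge g_{\ell-1}-2^{-\ell}I(x;V_\ell\mid W_t)-\Delta_\ell/2.$$

Sum over $\ell$, average over $t\in[s,s')$, and apply (1) and (2). Then average over the $r$ intervals, where the differences $E(s)-E(s')$ sum to at most $Lh$. Letting $\xi\to0$ proves the theorem. ∎

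Taking $L$ slightly above $\log_2D$ makes the loss logarithmic in the length of an example.

### 4.2 Vetoes

A *claim* is a triple $(q,\theta,y)$ with $\theta\in[0,1]$ and $y=\pm1$. It asserts that $y(Pq-\theta)\ge0$. Its *violation* is $v=y(\theta-Pq)$.

The next result adapts the reweighting hierarchy of Gribelyuk et al. (2026), and the reference weights and coupled updates in its proof are theirs. We give the proof because we need a form that pays only for vetoes.

We use the sparse vector algorithm (Dwork and Roth, 2014, Section 3.6). It receives at most $K'$ adaptively chosen real functions of a data set, each changing by at most $\Delta$ when one example is replaced. It replies "above" or "below", and halts after $c$ replies of "above". For $\varepsilon\le1$ and $0<\delta'<1/2$ it has two properties.

- It is $(\varepsilon,\delta')$-differentially private. That is, replacing one example raises the probability $\pi$ of any set of transcripts to at most $e^\varepsilon\pi+\delta'$.
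- With probability at least $1-\delta'$, every value called "above" is at least $-\zeta$ and every value called "below" is at most $\zeta$, where $\zeta=O(\Delta\sqrt c\,\log^{3/2}(K'c/\delta')/\varepsilon)$.

**Theorem 2 (Checker).** *Let $1\le B\le K+1$ and $0<\rho,\delta<1/2$. There is a checker that holds*
$$(\sqrt B/\rho+1/\rho^2)\cdot\operatorname{polylog}(K/(\rho\delta))$$
*examples from an unknown $P$, and accepts or vetoes each of $K$ adaptively chosen claims. With probability at least $1-\delta$, every vetoed claim has $v\ge\rho/2$, and every claim accepted before the $B$-th veto has $v\le\rho$.*

*Proof.* Let $p$ be the least positive integer with $4^p>1280p^3/\rho^2$, and put $\tau=\rho/(8p)$. Then $4^p\tau^2>20p$ and $2^p=O(\sqrt p/\tau)$.

*The algorithm.* Split the data into $p$ parts of size $g$. Let $\varphi(0)=0$, and let $\varphi'(z)$ be $z$ clipped to $[-1,1]$. Part $i$ keeps a function $G_i$, initially zero, and forms the estimates
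$$e_i=\frac1g\sum_{x\in\text{part }i}\big(1+\varphi'(G_i(x))\big)q(x),\qquad v_i=y(\theta-e_i).$$
It is accessed only through one sparse vector instance, with $\varepsilon_i=2^{-i}$, $\Delta=2/g$, and cutoff
$$c_i=\Big\lfloor\frac{20p}{4^i\tau^2}\Big\rfloor+1\quad(i\ge2),\qquad c_1=B+\sum_{i\ge2}c_i.$$
A claim is handled as follows.

1. Test $v_1-3\rho/4$. Put $s=1$ for "above" and $s=-1$ for "below".
2. For $i=2,\dots,p$, test $s(3\rho/4-v_i)-(i-1)\tau$. At the first "above", part $i$ *objects*: add $sy\tau q/2$ to $G_{i-1}$, subtract $sy\tau q/8$ from $G_i$, and return to step 1.
3. If no part objects, veto when $s=1$ and accept otherwise.

After $B$ vetoes, or when an instance halts, accept all remaining claims.

Each instance runs at most $K+\sum_{i\ge2}c_i$ tests. Put $\delta'=\delta\tau/(200p)$. Since $2^i\sqrt{c_i}=O(\sqrt B+\sqrt p/\tau)$, the stated sample size lets every instance have $\zeta\le\tau/16$.

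*Reference weights.* Fix a part $X_1,\dots,X_g$ with privacy parameter $\varepsilon$. Let $Z$ be the transcript of all claims and test outcomes, and let $p_j$ be the law of $X_j$ given $(Z,X_{<j})$. The pair $(Z,X_{<j})$ is an $(\varepsilon,\delta')$-private function of $X_j$. Comparing its joint law with $X_j$ to the product of the marginals gives
$$\mathbb E\sum_x\big(P(x)-e^\varepsilon p_j(x)\big)_+\le\delta',\qquad\mathbb E\sum_x\big(p_j(x)-e^\varepsilon P(x)\big)_+\le\delta'.$$
Let $w_j$ be $P/p_j$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, with $w_j=1$ where $p_j=0$. Then $\mathbb E\|p_jw_j-P\|_1\le2\delta'$. By Markov's inequality, the average of these norms over $j$ is at most $\tau/32$, except with probability $64\delta'/\tau$.

Given $Z$, the claims are fixed, and
$$w_j(X_j)q(X_j)-\sum_xp_j(x)w_j(x)q(x)$$
is a martingale difference sequence. By the Azuma–Hoeffding inequality, its average is at most $\tau/32$ in absolute value for all $K$ claims, except with probability $2Ke^{-g\tau^2/2048}$.

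Put $u_j=w_j(X_j)-1$, so that $|u_j|\le1.3\varepsilon<1$. With probability at least $1-\delta$, all tests are $\zeta$-accurate and, for every part $i$ and every claim,
$$e_i^*:=\frac1g\sum_j(1+u_j)q(X_j)\quad\text{satisfies}\quad|e_i^*-Pq|\le\tau/16.$$
Work on this event.

*Counting objections.* Consider the potential
$$\Psi=\sum_{i=1}^p\frac{4^i}g\sum_{j\in\text{part }i}\Big[\varphi(G_i(X_j))-u_jG_i(X_j)+\frac{u_j^2}2\Big].$$
It is nonnegative because $\varphi(z)=\max_{|u|\le1}(uz-u^2/2)$. Initially it is at most $p$.

When part $i$ objects, the last two tests imply $sy(e_i-e_{i-1})\ge\tau-2\zeta\ge7\tau/8$. Since $\varphi'$ is 1-Lipschitz, the update changes $\Psi$ by at most
$$4^{i-1}\Big[\frac{sy\tau}2\big(e_{i-1}-e_i+e_i^*-e_{i-1}^*\big)+\frac{5\tau^2}{32}\Big]\le-\frac{4^i\tau^2}{20}.$$
So part $i$ objects fewer than $c_i$ times. Each "above" of part 1 leads to an objection or a veto, so no instance halts.

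In particular, part $p$ never objects, and $G_p=0$ throughout. Hence $|e_p-Pq|\le1.3\cdot2^{-p}+\tau/16\le\tau$. At step 3 we therefore have
$$s(3\rho/4-v)\le(p-1)\tau+\zeta+\tau\le\rho/4.$$
The cases $s=1$ and $s=-1$ are the two assertions. ∎

### 4.3 The Layered Posterior Tester

**Theorem 3 (Sufficiency).** *Let $\Sigma$ be a convex set of scenarios, each with $I(A;S)\le\kappa$, and let $0<\beta<1/2$. There is one tester that, in every scenario of $\Sigma$, has error at most*
$$\frac{\operatorname{polylog}(nkd/\beta)}{\sqrt n}\Big(1+\min\Big\{\frac\kappa{\beta n},\frac{k^2}{n^2}\Big\}\Big)^{1/4}\tag{3}$$
*with probability at least $1-\beta$.*

*Proof.* **Step 1: two reductions.** It suffices to build a tester for each single known scenario. To see this, map a scenario to the vector of failure probabilities of the finitely many deterministic testers. The image of $\Sigma$ is convex. If each scenario has a good tester, the image misses the open orthant where all coordinates exceed $\beta$. A separating hyperplane then gives a mixture of testers that is good throughout $\Sigma$. This minimax step is standard (see Feldman et al., 2026).

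Next, compute each score by binary search, using $K=k\lceil\log_2n\rceil$ comparisons $(q,\theta)$ in all. If every reply $y$ has violation at most $\rho$, every score has error at most $\rho+1/n$. We take $\rho$ to be half of (3). We may assume $\rho<1/2$, since otherwise the theorem is trivial.

**Step 2: the construction.** Set
$$\gamma=\frac\beta{40},\qquad R=\Big\lceil\log_2\frac{2K}\gamma\Big\rceil,\qquad\eta=\frac1{5R},\qquad b=\Big\lceil\frac{20}{\rho^2}\Big\rceil,$$
$$\Lambda=\ln\frac{44R^2K}\gamma,\qquad L=\Big\lceil\log_2\frac{400R^2bd}\gamma\Big\rceil.$$
Let $m=r^3$ be the largest cube with $Rmb\le n/2$. If the polylogarithm in (3) is large enough, then
$$r\ge3200R^2L\Lambda,\qquad m\ge n/(16Rb).\tag{4}$$

Give half of $S$ to the checker of Theorem 2, with
$$\delta=\frac\gamma{10K},\qquad B=1+\min\Big\{K,\Big\lfloor\frac{1600R^2\kappa}{\beta m}\Big\rfloor\Big\}.$$
By (4), $B\le1+\min\{K,\ O(R^3\kappa/(\beta n\rho^2))\}$. So (3) also ensures that the checker has enough examples.

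From the other half form batches $X_1,\dots,X_{Rm}$ of $b$ examples each. Batching follows Feldman and Steinke (2017). Put $W_t=(X_1,\dots,X_t)$. *Layer* $\ell$ is the set of indices $(\ell-1)m\le t<\ell m$. Let $X$ be a fresh batch, used only in the analysis.

For the current comparison $(q,\theta)$, let $f(X)$ indicate that the average of $q$ on $X$ is at least $\theta$, and put $F=\mathbb E[f(X)\mid P,q,\theta]$. Let $\mathcal H$ consist of the earlier comparisons, their records (defined next), and the current comparison. The tester does the following.

1. Compute $\mu_t=\mathbb E[F\mid W_t,\mathcal H]$ for all $t$. Let $c_\ell$ be the average of $\mu_t$ over layer $\ell$.
2. Let $\lambda$ be the largest $\ell\in\{2,\dots,R\}$ with $|c_\ell-c_{\ell-1}|>\eta$. If there is none, let $\lambda=1$.
3. When $\lambda=\ell$, let $z$ be $\mathbb E[F\mid W_{\ell m},\mathcal H,\lambda=\ell]$, rounded to the nearest multiple of $\eta/2$.
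4. Put $y=1$ if $c_\lambda\ge1/2$, and $y=-1$ otherwise. Submit $(q,\theta,y)$ to the checker. Reply $y$ if it accepts and $-y$ if it vetoes.

The *record* of the comparison is $(\lambda,z,y)$ together with the checker's decision. There are at most $44R^2$ possible records. All conditional expectations are well defined by induction on time, because the scenario is known.

A comparison has *level* $R+1$ if it is vetoed, and level $\lambda$ otherwise. Let $\nu_\ell$ be the expected number of comparisons of level $\ell$, and $\nu_{>\ell}$ the expected number of higher level. Let $Z$ be the full list of comparisons and records, and define
$$I_\ell=\frac1m\sum_{t\in\text{layer }\ell}I(X;Z\mid W_t).$$

**Step 3: few high levels imply little information.** Suppose we know $A$, $W_{\ell m}$, and the positions and records of the comparisons of level above $\ell$. Then we can rebuild $Z$ in order. The next comparison is determined by $A$ and the earlier records. If its level is at most $\ell$, there is no veto, $\lambda$ can be read from $c_1,\dots,c_\ell$, and $z$ and $y$ can be computed from $W_{\ell m}$.

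Write a blank for each comparison of level at most $\ell$. Give the blank weight $1$ and each possible record weight $e^{-\Lambda}$. These weights sum to at most $1+\gamma/K$. Bounding entropy by cross-entropy at each of the $K$ positions gives
$$H(Z\mid A,W_{\ell m})\le\Lambda\nu_{>\ell}+\gamma\le\Lambda(\nu_{>\ell}+\gamma).$$

Now separate the hidden information from the rest:
$$I(X;Z\mid W_t)\le I(X;A\mid W_t)+I(X;Z\mid A,W_t).$$
The first term equals $I(X_{t+1};A\mid W_t)$, so its sum over $t$ is at most $I(A;S)\le\kappa$. For the second term, apply Theorem 1 to the batches, conditionally on $(A,W_{(\ell-1)m})$, with $D=bd$. We obtain
$$I_\ell\le\frac\kappa m+\frac{2L\Lambda}r(\nu_{>\ell-1}+\gamma)+\frac{bd}{2^L}.\tag{5}$$

**Step 4: every high level carries information.** Let $\mu_t'$ be the conditional mean of $F$ given $W_t$, $\mathcal H$ and some specified part of the current record. Let $c'_\ell$ be its average over layer $\ell$. Both $\mu_t$ and $\mu_t'$ are conditional means of $f(X)\in\{0,1\}$. Pinsker's inequality, the chain rule and Jensen's inequality give
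$$I_\ell\ge2\sum_{\text{comparisons}}\mathbb E(c'_\ell-c_\ell)^2.\tag{6}$$

First reveal $(\lambda,z,y)$, and suppose $\lambda=\ell\ge2$. On this event $z$ and $y$ are functions of $(W_{\ell m},\mathcal H)$. The tower property gives $|\mu'_t-z|\le\eta/4$ for all $t\le\ell m$. Thus $|c'_\ell-c'_{\ell-1}|\le\eta/2$, whereas $|c_\ell-c_{\ell-1}|>\eta$. It follows that
$$(c'_\ell-c_\ell)^2+(c'_{\ell-1}-c_{\ell-1})^2\ge\eta^2/8.$$
By (6),
$$\nu_\ell\le100R^2(I_\ell+I_{\ell-1})\qquad(2\le\ell\le R).\tag{7}$$

Next reveal the whole record. Put $\omega=y$ on a veto and $\omega=0$ otherwise. If the checker's guarantee holds, a vetoed claim has violation at least $\rho/2$. Chebyshev's inequality then gives $y(1/2-F)\ge9/20$. Also $|c_R-c_\lambda|\le R\eta=1/5$, so $y(c_R-F)\ge1/4$. Since $\omega$ is a function of the record,
$$\mathbb E[\omega(c_R-c'_R)]=\mathbb E[\omega(c_R-F)]\ge\tfrac14\Pr[\text{veto}]-\tfrac54\delta.$$
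Use $a^2\ge\omega a/2-\omega^2/16$ with $a=c_R-c'_R$, and apply (6). This gives
$$\nu_{R+1}\le8I_R+10K\delta=8I_R+\gamma.\tag{8}$$

**Step 5: solving the recursion.** Put $h=200R^2\kappa/m+2\gamma$. Combining (4), (5), (7) and (8) gives
$$\nu_\ell\le\tfrac18\nu_{>\ell-2}+h\qquad(2\le\ell\le R+1).$$
Let $\Phi=\sum_{\ell=1}^{R+1}2^\ell\nu_\ell$. We have $\nu_1\le K$ and $\sum_{\ell\ge2}2^\ell\nu_{>\ell-2}\le4\Phi$. Hence $\Phi\le2K+\Phi/2+2^{R+2}h$, and
$$\nu_{R+1}\le\frac\Phi{2^{R+1}}\le\frac{2K}{2^R}+4h\le\frac{800R^2\kappa}m+9\gamma.$$

If $B=K+1$, the $B$-th veto cannot occur. Otherwise, by Markov's inequality, it occurs with probability at most $\beta/2+9\gamma$. Except with total probability $\beta/2+9\gamma+\delta\le\beta$, every accepted claim has violation at most $\rho$ and every reversed claim is true. Step 1 completes the proof. ∎

The trainer's running time and storage appear nowhere in this argument.

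### 4.4 The Pairwise-Key Trainer

The attack uses fingerprinting scores (Tardos, 2003; Steinke and Ullman, 2015) and encrypted submissions (Hardt and Ullman, 2014). It runs many groups in parallel, in the manner of Bun et al. (2014) and Lyu and Talwar (2024). Earlier attacks against all testers hand the trainer the keys of the whole population. Here the keys are distributed pairwise, as in key predistribution (Blom, 1984), so that the trainer can read them from its own examples.

**Theorem 4 (Necessity).** *Let $1\le N\le n$ and $1\le T\le n^2$ be integers. Suppose*
$$k\ge200\,n\sqrt T,\qquad d\ge\log_2n+2^{22}\,nT/N.$$
*There is a program with $N$ hidden examples against which every tester, on some population, has error above $T^{1/4}/(1500\sqrt n)$ with probability greater than $0.05$.*

*Proof.* Choose powers of two
$$M\in[2^{17}n,\,2^{18}n),\qquad G\in(100n/\sqrt T,\ 200n/\sqrt T].$$
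Let $C$ be the largest power of two not exceeding $\max\{1,N/5\}$, so that $C\ge N/10$. Partition $M$ users into $C$ equal *classes*, and separately into $G$ equal *groups*.

*The population.* Each unordered pair $\{u,v\}$ in a common class, including $u=v$, gets an independent uniform key in $\{\pm1\}^T$. The example of user $u$ consists of its name and its $M/C$ keys, and fits in $d$ bits. Let $P$ be uniform on these $M$ examples.

*The program.* In every class from which it holds an example, the trainer takes the first such user as the *sender*. Users in these classes are *covered*. A covered user $u$ shares a key $(z_{u,1},\dots,z_{u,T})$ with its sender, and the trainer knows this key. Initially, exactly the covered users are *active*, and every user has a *tally* of zero. Stage $t=1,\dots,T$ runs as follows.

1. For each group $i$, draw $\theta_i$ uniformly from $[-1,1]$. Draw independent signs $c_u$, with mean $\theta_i$ for active users of group $i$ and mean $0$ for inactive users.
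2. Form the ciphertext $c_uz_{u,t}$ for each covered user, and leave $c_u$ in the clear for the others. Given these signs and the senders' names, the example of $u$ determines $c_u$.
3. Let $(h_{ji})$ be a $G\times G$ Hadamard matrix. For each row $j$, submit the function that decodes $c_u$ and outputs $(1+h_{j,i(u)}c_u)/2$, where $i(u)$ is the group of $u$. Let $a_j$ be the score.
4. Let $\hat m_i$ be $\sum_jh_{ji}(2a_j-1)$, clipped to $[-1,1]$. Add $\hat m_{i(u)}(c_u-\theta_{i(u)})$ to the tally of each active user. Deactivate a user whose tally exceeds $10\sqrt T$ in absolute value.

This uses $GT\le k$ submissions. Suppose that some tester has error at most $\alpha=0.01/\sqrt G$ with probability at least $0.95$ on every population. We derive a contradiction, with expectations taken over the keys as well. This suffices, because $\alpha\ge T^{1/4}/(1500\sqrt n)$.

*Few users become inactive.* Call a covered user *exposed* if it or its sender occurs in $S$. Each sender occurs in $S$ with probability at most $n/M$. So the expected number of exposed users is at most $2n$.

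Condition on the names of all sampled users, on $S$, on the tester's coins, and on the earlier stages. For the unexposed covered users, the current key bits $z_{u,t}$ are still independent and uniform. Their ciphertexts are therefore independent of all current $\theta_i$ and $c_u$.

It follows that the tally of such a user is a martingale whose increments have variance at most $1$. By Chebyshev's inequality, it is deactivated with probability at most $0.01$. A user is uncovered with probability $(1-1/C)^N\le e^{-5}$, and the expected exposed fraction is at most $2n/M$. So at every stage the expected inactive fraction is below $0.02$.

*The estimates track the biases.* Let $m_i$ be the average of $c_u$ over group $i$. If all scores are $\alpha$-accurate, orthogonality gives $\sum_i(\hat m_i-m_i)^2\le4\alpha^2G^2$. Given the past and $\theta_i$, the variable $m_i$ has standard deviation at most $\sqrt{G/M}\le0.04$. Its mean differs from $\theta_i$ by at most the inactive fraction of the group. Hence
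$$\frac1G\sum_i\mathbb E|\hat m_i-\theta_i|\le2\alpha\sqrt G+2(0.05)+0.04+0.02=0.18.$$
Since $\mathbb E\theta_i^2=1/3$, every stage has $\sum_i\mathbb E[\theta_i\hat m_i]\ge G/8$.

*The exposed tallies grow too fast.* Under the same conditioning, let group $i$ have $e$ active exposed users, and let $\sigma$ be the sum of their signs. Given those signs, $\hat m_i$ is independent of $\theta_i$. By Laplace's rule of succession, the conditional mean of $\theta_i$ is $\sigma/(e+2)$. Therefore
$$\mathbb E[\hat m_i(\sigma-e\theta_i)]=2\,\mathbb E[\hat m_i\theta_i].$$
Summing over groups and stages, the expected total tally of the exposed users is at least $TG/4>25n\sqrt T$.

No tally exceeds $10\sqrt T+2\le12\sqrt T$. So the same expectation is at most $24n\sqrt T$, a contradiction. ∎

### 4.5 The Price of Hidden Data

**Theorem 5 (Hidden-data law).** *For all integers $n\ge2$, $k,d\ge1$ and $\kappa\ge0$,*
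$$\alpha_{\rm bits}(n,k,d,\kappa)=\tilde\Theta\Big(\frac1{\sqrt n}+\min\Big\{\frac{\kappa^{1/4}}{n^{3/4}},\ \frac{d^{1/4}}{\sqrt n},\ \frac{\sqrt k}n,\ 1\Big\}\Big).$$
*For every $N\ge0$, the same formula with $\kappa=Nd$ gives $\alpha_{\rm ex}(n,k,d,N)$.*

*Proof.* Put $J=\min\{\kappa/n,\ d,\ k^2/n^2,\ n^2\}$. The formula is of order $(1+J)^{1/4}/\sqrt n$.

For the upper bound, apply Theorem 3 with $\beta=0.05$ to the convex sets of Section 3. Their hidden information is at most $\min\{\kappa,nd\}$, and the error never exceeds $1$.

For the lower bound, estimating one Bernoulli mean already costs $\Omega(n^{-1/2})$. This settles the case $J\le2^{24}\log_2n$, so assume that $J$ is larger.

With hidden examples, apply Theorem 4 to $\min\{N,n\}$ of them, with $T=\lfloor J/2^{24}\rfloor$. Its hypotheses hold, and it gives error $\Omega(J^{1/4}/\sqrt n)$.

With hidden bits, use the same $T$ and let the hidden string list $n$ examples of $\lfloor J\rfloor$ bits each, padded to length $d$ when used. This takes at most $\kappa$ bits, and Theorem 4 applies again. A tester that succeeds for every hidden string also succeeds for this random one. ∎

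Three consequences follow, each up to polylogarithmic factors.

**A cube-root law.** At a small constant accuracy, the required size of the test set is $1+\min\{\kappa^{1/3},\sqrt d,\sqrt k\}$. The nonadaptive rate $n^{-1/2}$ survives whenever $\kappa\le n$. For $k=d=\kappa=n^2$, the bounds quoted in the Introduction are vacuous, while the optimal error is $n^{-1/4}$.

**One example can be enough.** Let $k$ and $d$ be large constant multiples of $n^2$ and $n^3$. With no hidden example, the optimal error is $\tilde O(n^{-1/2})$. With one, it is a constant, as for an omniscient trainer. This happens although the tester holds $n$ times as many examples as the trainer. The attack runs in polynomial time and uses no cryptographic assumption.

**Short secret programs are harmless.** Let the public program be a universal machine, and let the hidden string be the trainer's source code and embedded data. One tester then serves all populations and all halting trainers described by $\kappa$ bits, whatever their running time and storage.

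## 5 CONCLUSIONS

When an independent tester keeps the test set, limits on the trainer's time and storage are not needed for valid scores. A limit on undisclosed information suffices, and Theorem 5 gives its exact polynomial price. Publishing the training code is not enough in the worst case, since one undisclosed training example can restore the full power of the known attacks.

The results have three limits. First, the trainer must not see the test set, so the possession studied by Weng (2022) is not excused. Second, our tester is information-theoretic: it is not efficient, and its logarithmic factors are large. Third, the lower bound uses a specially built population and makes no claim about any existing benchmark.
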